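# Gaussian or not Gaussian? The Landau limit of a Stein test for the logistic distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allison, Ebner and Smuts derived two goodness-of-fit statistics from a Stein characterisation of the logistic law. The second, $S_n$, uses real exponentials and was studied only by simulation. We show that under the null hypothesis $S_n$ grows like $n/(2\log n)$ and that its centred reciprocal has a Landau limit. The same holds for the moment generating function statistic of Meintanis. We find the null limit for every symmetric integration window, and prove that the test is consistent against all alternatives exactly when the window lies in $[-1,1]$. Against sparse Cauchy or log-normal contamination, $S_n$ attains the Neyman–Pearson power, while the characteristic function version has trivial power. Against a standard normal contamination of proportion $1/\log n$, the power of $S_n$ tends to zero.

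*MSC 2010 subject classifications.* Primary 62G10; Secondary 62E20, 60F05.

*Key words and phrases.* Goodness-of-fit; logistic distribution; empirical moment generating function; Stein's method; Landau distribution.

## 1 Introduction

Tests of fit for the logistic family have been built from the empirical distribution function (Stephens, 1979), from empirical transforms (Meintanis, 2004; see also Meintanis et al., 2022) and from weighted quantile correlations (Balogh and Krauczi, 2014). Allison, Ebner and Smuts (2021), henceforth AES, added tests based on Stein's density approach.

To describe them, let $f(x)=e^{-x}/(1+e^{-x})^2$ be the density of the standard logistic law $\mathrm L(0,1)$. Let $X_1,\dots,X_n$ be iid, and let $H_0$ be the hypothesis that their law belongs to the location-scale family of $f$. Given equivariant estimators $\widehat\mu_n$ and $\widehat\sigma_n$, put $Y_{n,j}=(X_j-\widehat\mu_n)/\widehat\sigma_n$ and
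$$
k(t,x)=\big(t-\tanh(x/2)\big)e^{tx},\qquad U_n(t)=\frac1n\sum_{j=1}^nk(t,Y_{n,j}).
$$
AES prove that $T_{n,a}=n\int|U_n(it)|^2e^{-at^2}dt$ converges under $H_0$ to the squared norm of a Gaussian process. They also propose $S_n=S_{n,1}$, where
$$
S_{n,b}=\frac n2\int_{-b}^bU_n(t)^2\,dt,\qquad b>0.
$$
They compare it with a statistic of Meintanis (2004), whose integral form is
$$
R_{n,\kappa}=n\int_{-1}^1\big(M_n(t)-M(t)\big)^2\sin^2(\kappa\pi t)\,dt,\qquad\kappa\in\mathbb N.
$$
Here $M_n(t)=n^{-1}\sum_je^{tY_{n,j}}$, and $M(t)=\pi t/\sin(\pi t)$ is the moment generating function of $f$. All these tests reject for large values.

The simulations of AES show two extremes. No competitor beats $S_n$ on mixtures with up to 20% Cauchy or log-normal contamination. Yet at $n=50$ its estimated power against the normal and uniform laws is 0%. We therefore ask: **what does $S_n$ measure under and near the null hypothesis?** We know of no earlier null limit law for $S_n$ or $R_{n,\kappa}$.

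Our analysis uses the identities
$$
k(t,x)f(x)=\partial_x\big(e^{tx}f(x)\big),\qquad k(t,x)=r(t,x)-(1-t)e^{tx},\qquad k(-t,-x)=-k(t,x),\tag{1}
$$
where $r(t,x)=2e^{tx}/(1+e^x)$. For $t\in[0,1]$ we have $0<r\le2$ and $|\partial_xr|\le2$. We begin by showing that real exponentials characterise the logistic law, in a form that is stable under limits.

**Theorem 1.1.** *Let $b>0$, let $\nu_n$ be finitely supported probability measures, and put $D_n(t)=\int k(t,x)\,\nu_n(dx)$. If $\int_{-b}^bD_n(t)^2dt\to0$, then $\nu_n\to\mathrm L(0,1)$ weakly.*

*Proof.* Every subsequence has a further subsequence along which $D_n\to0$ almost everywhere on $(-b,b)$. Choose $0<t_0<\min(b,1)$ with $D_n(\pm t_0)\to0$. By (1),
$$
(1-t_0)\int e^{\pm t_0x}\nu_n(dx)\le2+|D_n(\pm t_0)|.
$$
Hence a further subsequence converges weakly to a law $\nu$ with $\int e^{t_0|x|}\nu(dx)<\infty$. By uniform integrability, $\int k(t,x)\nu(dx)=0$ for almost all $|t|<t_0$. By analyticity this holds on the strip $|\mathrm{Re}\,t|<t_0$. On the imaginary axis it says that the tempered distribution $\nu'+\tanh(x/2)\nu$ has Fourier transform zero. Thus $(\nu/f)'=0$, and $\nu=\mathrm L(0,1)$. ∎

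For $X\sim\mathrm L(0,1)$, (1) gives $\mathbb E\,k(t,X)=0$ for $|t|<1$, but $\mathbb E\,k(\pm1,X)=\pm1$. The Stein identity thus fails at the two ends of the window of $S_n$. We shall see that $U_n$ makes the transition in layers of width about $1/\log n$, and that $S_n$ measures the width of these layers. The outcome is
$$
\Lambda_n:=\frac{n}{2S_n}-\log(2n)-1+\gamma\ \xrightarrow{\ \mathcal D\ }\ \Lambda.\tag{2}
$$
Here $\gamma$ is Euler's constant and $\Lambda$ has the *Landau distribution*, the 1-stable law with $\mathbb E\,e^{-s\Lambda}=s^s$ for $s>0$. Its distribution function $F_\Lambda$ is continuous and strictly increasing.

The closest earlier work concerns sums of random exponentials. Their passage from Gaussian to stable fluctuations is treated by Bovier et al. (2002) and Ben Arous et al. (2005), and we borrow the Poisson zeta function of Kabluchko and Klimovsky (2014). Rohwer et al. (2015) discuss the thresholds $t=1/2$ and $t=1$ for exponential data. At a fixed $t$ these thresholds are classical, since $e^{tX}$ has a Pareto tail. Our results concern integrals up to the thresholds, with estimated parameters, and the power of the resulting tests. Within goodness-of-fit theory, Henze and Koch (2016) obtain a Gaussian-process limit for a moment generating function test of normality. McLaren and Lockhart (1987) found that correlation tests dominated by exponential tails have zero asymptotic efficiency.

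Section 2 gives the null limit of $S_{n,b}$ for all $b$ and settles consistency. Section 3 computes the power against mixtures. Section 4 draws a consequence for calibration, and Section 5 concludes. Two calculations are deferred to the appendices.

## 2 Limit distributions under the null hypothesis and consistency

By invariance we take $X,X_1,X_2,\ldots\sim\mathrm L(0,1)$. As in AES, we assume that
$$
\sqrt n\,(\widehat\mu_n,\widehat\sigma_n-1)=n^{-1/2}\sum_{j=1}^n\big(\psi_1(X_j),\psi_2(X_j)\big)+o_{\mathbb P}(1)
$$
with centred, square integrable $\psi_1(X),\psi_2(X)$. This covers moment and maximum likelihood estimators. Throughout, $\ell=\log n$, and $C$ is a constant that may change from line to line. We use the bounds $\frac14e^{-|x|}\le f(x)\le e^{-|x|}$ and $|f(x)-e^{-|x|}|\le2e^{-2|x|}$.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$. For $t>1/2$ put
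$$
W(t)=\lim_{R\to\infty}\Big(\sum_{\Gamma_j\le R}\Gamma_j^{-t}-\int_1^Rx^{-t}dx\Big),\qquad\zeta(t)=W(t)+\frac1{t-1}\quad(t\ne1).
$$
The limit exists almost surely, and $\zeta(t)$ is a totally skewed stable variable of index $1/t$ (Kabluchko and Klimovsky, 2014, Section 2.2). For $t>1$ we have $\zeta(t)=\sum_j\Gamma_j^{-t}$. Superscripts $\pm$ on $W$ and $\zeta$ denote two independent copies. Finally, let $g_1(t)=\mathbb E\,\partial_xk(t,X)$ and $g_2(t)=\mathbb E[X\partial_xk(t,X)]$.

**Theorem 2.1.** *Under $H_0$ the following hold as $n\to\infty$.*

*(a) If $b<1/2$, then $S_{n,b}\xrightarrow{\mathcal D}\frac12\|V\|^2$. Here $V$ is the centred Gaussian element of $L^2(-b,b)$ with the covariance of $k(\cdot,X)-\psi_1(X)g_1-\psi_2(X)g_2$.*

*(b) If $b=1/2$, then*
$$
\frac{8S_{n,1/2}-\log\log n}{2\sqrt{\log\log n}}\xrightarrow{\mathcal D}\mathrm N(0,1).
$$

*(c) If $b>1/2$ and $b\ne1$, then*
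$$
\frac{4\log n}{n^{2b-1}}\,S_{n,b}\xrightarrow{\mathcal D}(1-b)^2\big(\zeta^+(b)^2+\zeta^-(b)^2\big).
$$

*(d) If $b=1$, then (2) holds. Moreover, $\kappa^2\pi^2n/R_{n,\kappa}-n/(2S_n)\to0$ in probability for each $\kappa\in\mathbb N$.*

Parts (a) and (b) are proved in Appendix A. For (c) and (d) we use the process
$$
W_n(t)=\sum_{j=1}^ne^{t(X_j-\ell)}-n\,\mathbb E\big[e^{t(X-\ell)};X\le\ell\big].
$$
Write $W_n^+=W_n$, and let $W_n^-$ be the same process formed from the $-X_j$. By the symmetry in (1), statements for $t\ge0$ have counterparts for $t\le0$ involving $W_n^-$.

**Lemma 2.2.**

*(i) For compact intervals $I\subset(1/2,\infty)$, $\sup_I(|W_n|+|W_n'|)=O_{\mathbb P}(1)$.*

*(ii) For $t>1/2$, $(W_n^+(t),W_n^-(t))\xrightarrow{\mathcal D}(W^+(t),W^-(t))$.*

*(iii) For $1/2<c<1$, the $L^2(0,c)$ norm of $n^{t-1}W_n(t)$ is $O_{\mathbb P}(n^{c-1})$.*

*Proof.* Write $W_n=A_n+B_n$ with $A_n(t)=\sum_{X_j>\ell}e^{t(X_j-\ell)}$. The number of terms in $A_n$ and $\max_j(X_j-\ell)_+$ are both $O_{\mathbb P}(1)$. The process $B_n$ is centred, and its derivatives satisfy
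$$
\mathbb E\,B_n^{(i)}(t)^2\le\int_{-\infty}^0y^{2i}e^{(2t-1)y}dy,\qquad i=0,1,2.
$$
Now (i) follows from the elementary inequality
$$
\sup_Ig^2\le C\int_I(g^2+g'^2).\tag{3}
$$

The point processes $\{X_j-\ell\}$ and $\{-X_j-\ell\}$ converge jointly to independent Poisson processes of intensity $e^{-y}dy$ (Resnick, 1987, Proposition 3.21). These are copies of $\{-\log\Gamma_j\}$. Hence the part of $W_n(t)$ coming from $X_j>\ell-\log R$, with its share of the centring, converges to $\sum_{\Gamma_j\le R}\Gamma_j^{-t}-\int_1^Rx^{-t}dx$, jointly for both signs. The rest is centred with variance at most $R^{1-2t}/(2t-1)$. Letting $R\to\infty$ gives (ii).

For $0\le t\le c$ we have $0\le n^{t-1}A_n(t)\le n^{c-1}A_n(c)$ and
$$
\mathbb E\big(n^{t-1}B_n(t)\big)^2\le n^{-1}\big(1+\mathbb E[e^{2cX};X\le\ell]\big)\le Cn^{2c-2}.
$$
This proves (iii). ∎

Put $\ell^*=\ell+2\log\ell$ and
$$
\Omega_n=\Big\{\max_j|X_j|\le\ell^*,\ \ |\widehat\mu_n|+|\widehat\sigma_n-1|\le\ell/\sqrt n\Big\}.
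$$
Then $\mathbb P(\Omega_n)\to1$.

**Lemma 2.3.** *Let $\max(1/2,b-1/2)<c<b$, and define $\rho_n$ on $[0,b]$ by*
$$
U_n(t)=\mathbf 1\{t\ge c\}\,n^{t-1}\big(1-(1-t)W_n(t)\big)+\rho_n(t).
$$
*Then $\mathbb E\big[\|\rho_n\|_{L^2(0,b)};\Omega_n\big]\le C\ell^Cn^{c-1}$.*

*Proof.* Write $\lesssim$ for an inequality up to a factor $C\ell^C$, uniformly in $t$. Let $\chi_j=\mathbf 1\{X_j\le\ell^*\}$ and $U_n^0(t)=n^{-1}\sum_jk(t,X_j)\chi_j$. Note that
$$
\mathbb E[e^{qX_1}\chi_1]\lesssim n^{(q-1)_+},\qquad0\le q\le2b.
$$
On $\Omega_n$ we have $\max_j|Y_{n,j}-X_j|\lesssim n^{-1/2}$. Since $|\partial_xk(t,x)|\le Ce^{tx}$, on $\Omega_n$
$$
\sup_{[0,b]}|U_n-U_n^0|\lesssim n^{-1/2}\Big(1+\frac1n\sum_je^{bX_j}\chi_j\Big).
$$
The right side has expectation $\lesssim n^{-1/2+(b-1)_+}\le n^{c-1}$.

For $t\le c$, (1) shows that $U_n^0(t)$ has mean $e^{t\ell^*}f(\ell^*)\lesssim n^{c-1}$. Its variance is $\lesssim n^{-1+(2t-1)_+}\le n^{2c-2}$.

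For $t\ge c$, use $\mathbb E[k(t,X);X\le\ell]=n^tf(\ell)$ to write, on $\Omega_n$,
$$
U_n^0(t)=n^tf(\ell)-(1-t)n^{t-1}W_n(t)+\Big\{\frac1n\sum_jr(t,X_j)\chi_j-\mathbb E[r(t,X);X\le\ell]\Big\}.
$$
Here $n^tf(\ell)=n^{t-1}+O(n^{b-2})$. With $q=(t-1)_+$ we have $r(t,x)\le2(1+e^{qx})$. So the term in braces has mean $\lesssim n^{q-1}$ and variance $\lesssim n^{-1+(2q-1)_+}$. Its root mean square is therefore $\lesssim n^{-1/2}+n^{b-2}\le2n^{c-1}$. ∎

*Proof of Theorem 2.1(c) and (d).* Put $Q_n(t)=1-(1-t)W_n(t)$. By Lemma 2.2(i), $Q_n(t)=Q_n(b)+O_{\mathbb P}(b-t)$ uniformly on $[c,b]$. Lemma 2.3 then gives
$$
\int_0^bU_n(t)^2dt=\frac{n^{2b-2}}{2\ell}\big(Q_n(b)^2+o_{\mathbb P}(1)\big).
$$
Since $1-(1-b)W(b)=(b-1)\zeta(b)$, part (c) follows by adding the integral over $(-b,0)$ and using Lemma 2.2(ii).

For $b=1$ we have $Q_n(1)=1$, so one more term is needed. Take $c=3/4$ and write $u=1-t$. The same lemmas give
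$$
U_n(t)=e^{-u\ell}\big(1-uW_n(1)\big)+O_{\mathbb P}(\ell^{-5/2})\quad\text{in }L^2(0,1).\tag{4}
$$
Thus $\int_0^1U_n^2=1/(2\ell)-W_n(1)/(2\ell^2)+O_{\mathbb P}(\ell^{-3})$. With $\overline W_n=(W_n^+(1)+W_n^-(1))/2$ we obtain
$$
\frac{2\ell S_n}{n}=1-\frac{\overline W_n}{\ell}+O_{\mathbb P}(\ell^{-2}),\qquad\frac n{2S_n}=\ell+\overline W_n+O_{\mathbb P}(\ell^{-1}).\tag{5}
$$
By Campbell's formula,
$$
\log\mathbb E\,e^{-sW(1)}=\int_0^\infty\big(e^{-sy}-1+sy\mathbf 1\{y\le1\}\big)\frac{dy}{y^2}=s\log s+(\gamma-1)s.
$$
The average of two independent copies of $W(1)$ therefore has the law of $\Lambda+\log2+1-\gamma$. This proves (2).

For $0\le t<1$, (1) gives $\mathbb E\,r(t,X)=uM(t)$. Since $r$ is bounded and Lipschitz in $x$,
$$
U_n(t)-u\big(M(t)-M_n(t)\big)=\frac1n\sum_jr(t,Y_{n,j})-\mathbb E\,r(t,X)=O_{\mathbb P}(n^{-1/2})\quad\text{in }L^2(0,1).
$$
Furthermore, $\sin^2(\kappa\pi t)/u^2=\kappa^2\pi^2+O(u^2)$, and $\int_0^1u^2U_n^2=O_{\mathbb P}(\ell^{-3})$ by (4). Hence $R_{n,\kappa}/n=2\kappa^2\pi^2S_n/n+O_{\mathbb P}(\ell^{-3})$. Taking reciprocals and using (5) completes the proof. ∎

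From now on we fix $\alpha\in(0,1)$. The test based on a statistic rejects when that statistic exceeds its exact null $(1-\alpha)$-quantile.

**Theorem 2.4.** *Let the observations have any non-degenerate law that is not logistic. Then $\liminf S_{n,b}/n>0$ almost surely for every $b>0$, whatever the behaviour of $\widehat\mu_n\in\mathbb R$ and $\widehat\sigma_n>0$. If $b\le1$, the power of the test tends to 1. If $b>1$ and moment estimators are used, the power tends to 0 for every such law with bounded support.*

*Proof.* Fix an outcome for which the empirical laws converge weakly to the true law. Suppose that $S_{n,b}/n\to0$ along a subsequence. By Theorem 1.1, affine images of these empirical laws converge to $\mathrm L(0,1)$. By the convergence of types theorem the true law is logistic, a contradiction.

For $b\le1$ the critical value is $o(n)$ by (5), so the power tends to 1. For $b>1$ the critical value divided by $n$ tends to infinity by Theorem 2.1(c), since $\zeta(b)>0$. Under a law with bounded support the residuals stay bounded almost surely, and so does $S_{n,b}/n$. ∎

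## 3 Power against mixture alternatives

As in the simulations of AES, we now use the moment estimators
$$
\widehat\mu_n=\overline X_n,\qquad\widehat\sigma_n^2=\frac{3}{\pi^2n}\sum_j(X_j-\overline X_n)^2,
$$
and sample from $(1-p_n)\mathrm L(0,1)+p_nG$. Observations drawn from $G$ are called contaminants, and $Z$ denotes a variable with law $G$.

### 3.1 Heavy-tailed contamination

Put $\overline G(x)=\mathbb P(|Z|>x)$. Assume that $G$ has a bounded density, that $\mathbb E|Z|^\eta<\infty$ for some $\eta>0$, and that $\overline G$ is positive with
$$
\overline G(x+\sqrt x)/\overline G(x)\to1,\qquad x\to\infty.\tag{6}
$$
The Cauchy, Student and log-normal laws satisfy these conditions.

**Theorem 3.1.** *Suppose that $np_n\overline G(\log n)\to\lambda\in[0,\infty)$.*

*(a) Every sequence of level-$\alpha$ tests has power at most $1-(1-\alpha)e^{-\lambda}+o(1)$, even if $G$, $p_n$ and the logistic parameters are known.*

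*(b) The power of $S_n$ converges to $1-(1-\alpha)e^{-\lambda}$.*

*(c) The power of $T_{n,a}$ converges to $\alpha$ for every $a>0$.*

For the standard Cauchy law the condition reads $np_n/\log n\to\pi\lambda/2$. It is known that the sample maximum detects sparse heavy-tailed signals well (Arias-Castro and Wang, 2013; Li and Fithian, 2020), and (a) uses the truncated second moment argument of that literature. Part (b) says that the omnibus statistic $S_n$ loses nothing against these alternatives.

*Proof.* Iterating (6) along $x_{j+1}=x_j+\sqrt{x_j}$, for which $\sqrt{x_j}\sim j/2$, gives $\log\overline G(x)=o(\sqrt x)$. Also $\overline G(x-\sqrt x)\sim\overline G(x)$, since two such steps from $x-\sqrt x$ pass $x$. In particular $np_n\le e^{o(\sqrt\ell)}$.

Let $E_n$ be the event that every contaminant has modulus at most $\ell-\sqrt\ell$. Then $\mathbb P(E_n)\to e^{-\lambda}$. Given $E_n$, the sample is iid with density $(1-p')f+p'\tilde g_n$. Here $p'\le p_n$, and the densities $\tilde g_n$ are uniformly bounded and supported by $|x|\le\ell-\sqrt\ell$. The $\chi^2$-divergence of this mixture from $f$ satisfies
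$$
n\chi^2\le np_n^2\int\frac{\tilde g_n^2}{f}\le C(np_n)^2e^{-\sqrt\ell}\to0.
$$
So the total variation distance between the conditional law of the sample and its null law tends to 0. This proves (a). It also shows that, given $E_n$, $S_n$ rejects with probability $\alpha+o(1)$.

Replace the contaminants by independent logistic variables to obtain a null sample. The two samples differ in $O_{\mathbb P}(n^{1/10})$ places. By Markov's inequality, with probability tending to 1 all values in those places have modulus at most $n^{1/10}$. The estimators of the two samples therefore differ by $O_{\mathbb P}(n^{-7/10})$. Since $|k(it,x)|+|\partial_xk(it,x)|\le C(1+t^2)$, the two values of $T_{n,a}^{1/2}$ differ by $O_{\mathbb P}(n^{-1/5})$. The null limit of $T_{n,a}$ is the squared norm of a non-zero Gaussian element (AES, Theorem 2.1), so it has a continuous law. This proves (c).

We have $np_n\big(\overline G(\ell-\sqrt\ell)-\overline G(\ell+\sqrt\ell)\big)\to0$, and the estimators are $\sqrt n$-consistent by the last paragraph. So on $E_n^c$, apart from an event of vanishing probability, some residual has modulus above $\ell+\sqrt\ell/2$. Suppose it is positive; the other case is symmetric. For $1/\ell\le1-t\le2/\ell$, (1) gives
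$$
U_n(t)\le2-\frac{1-t}{n}e^{t(\ell+\sqrt\ell/2)}\le2-\ell^{-1}e^{\sqrt\ell/2-3}\to-\infty.
$$
Hence $2\ell S_n/n\to\infty$ on this event. By (5), the critical value on this scale tends to 1. This proves (b). ∎

### 3.2 Light-tailed contamination

Now assume that $\mathbb E\,e^{\eta|Z|}<\infty$ for some $\eta>1$. Put
$$
\beta=\frac12\Big(\frac{3\,\mathbb EZ^2}{\pi^2}-1\Big),\qquad\varphi_d(v)=1-v\int_0^1e^{-(v+d)y}dy,\qquad J(d)=2\int_0^\infty\varphi_d(v)^2dv.
$$
Appendix B shows that $J$ is smooth, with $J(0)=1$ and $J'(0)=4\log2-2>0$. It also gives a constant $d_*\approx0.71$ such that $J<1$ on $(-d_*,0)$ and $J>1$ outside $[-d_*,0]$.

**Theorem 3.2.**

*(a) If $p_n(\log n)^2\to\lambda\in[0,\infty)$, the power of $S_n$ converges to*
$$
F_\Lambda\big(F_\Lambda^{-1}(\alpha)+(4\log2-2)\lambda\beta\big).
$$

*(b) Let $p_n(\log n)^2\to\infty$ and $p_n\log n\to\lambda\in[0,\infty)$. The power tends to 1 if $\beta>0$ or $\lambda\beta<-d_*$. It tends to 0 if $\beta<0$ and $\lambda\beta>-d_*$.*

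Thus the limiting power is $\alpha$ whenever $p_n$ decays like a power of $n$. For $G=\mathrm N(0,1)$ we have $\beta\approx-0.348$, so the power tends to 0 at $p_n=1/\log n$.

*Proof.* Write the sample as $X_1,\dots,X_N,Z_1,\dots,Z_{n-N}$. Here the $X_j$ are logistic, and $N$ is binomial and independent of both sequences. By conditioning, Lemma 2.2 applies to $W_N$, which is defined with $\log N$ in place of $\ell$. With $\delta=p_n+n^{-1/2}=O(1/\ell)$,
$$
N/n=1+O_{\mathbb P}(\delta),\qquad\widehat\mu_n=O_{\mathbb P}(\delta),\qquad\widehat\sigma_n=1+\beta p_n+O_{\mathbb P}(p_n^2+n^{-1/2}).
$$
For $t\in[0,1)$ put
$$
u=1-t,\quad\tau=t/\widehat\sigma_n,\quad m=(\log N)/\widehat\sigma_n,\quad v=mu,\quad d=m(\widehat\sigma_n-1).
$$
Then $(1-\tau)\log N=v+d$, $m/\ell=1+O_{\mathbb P}(\delta)$ and $d=O_{\mathbb P}(\delta\ell)=O_{\mathbb P}(1)$. We write $\simeq$ between functions of $t$ whose difference has $L^2(0,1)$ norm $O_{\mathbb P}(p_n+\ell^{-5/2})$.

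The function $h(t)=\int e^{tx}\big(f(x)-e^{-x}\mathbf 1\{x>0\}\big)dx$ is smooth on $(-1,2)$, and $M(t)=1/u+h(t)$. Since $r$ is bounded and Lipschitz in $x$,
$$
U_n(t)\simeq1+uh(t)-uM_n(t).\tag{7}
$$
Let $M_N^0(\tau)=N^{-1}\sum_{j\le N}e^{\tau X_j}$. The exponential moment of $Z$ gives, uniformly in $t$,
$$
M_n(t)=\frac Nn\,e^{-\widehat\mu_n\tau}M_N^0(\tau)+O_{\mathbb P}(p_n).\tag{8}
$$
By the definitions of $W_N$ and $h$,
$$
uM_N^0(\tau)=u\int_0^{\log N}e^{(\tau-1)x}dx+uh(\tau)+O(N^{\tau-2})+uN^{\tau-1}W_N(\tau).
$$
The first term equals $\widehat\sigma_n(1-\varphi_d(v))$, and $0\le1-\varphi_d\le e^{|d|}$. On $t\le3/4$ the last term has norm $O_{\mathbb P}(n^{-1/5})$, by Lemma 2.2(iii) with $c=4/5$. On $t\ge3/4$, by Lemma 2.2(i), it equals
$$
ue^{-v-d}W_N(\tau)=ue^{-v}\big(W_N(1)+O_{\mathbb P}(u+\delta\ell)\big).
$$
Consequently $uM_N^0(\tau)\simeq1-\varphi_d(v)+uh(t)+ue^{-v}W_N(1)$. This has norm $O_{\mathbb P}(1)$, so the factor $1+O_{\mathbb P}(\delta)$ in (8) can be dropped. Then (7) becomes
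$$
U_n(t)\simeq\varphi_d(v)-m^{-1}ve^{-v}W_N(1).\tag{9}
$$

We have $\varphi_0(v)=e^{-v}$ and $|\varphi_d(v)-e^{-v}|\le|d|e^{|d|}\min(1,1/v)$. Therefore
$$
\int_m^\infty\varphi_d(v)^2dv=O_{\mathbb P}(\delta),\qquad\int_0^m\varphi_d(v)ve^{-v}dv=\frac14+O_{\mathbb P}(\delta\ell).
$$
Square (9), integrate, and add the contribution of $t<0$, for which $d$ is the same. This gives
$$
\frac{2\ell S_n}{n}=J(d)-\frac{\overline W_N}{\ell}+O_{\mathbb P}\big(p_n\sqrt\ell+\ell^{-2}\big),\qquad d=\beta p_n\ell+o_{\mathbb P}(p_n\ell+\ell^{-1}).\tag{10}
$$

In case (a), (10) yields $\Lambda_n\xrightarrow{\mathcal D}\Lambda-J'(0)\lambda\beta$. The test rejects when $\Lambda_n$ falls below a threshold that converges to $F_\Lambda^{-1}(\alpha)$. This gives the stated power.

In case (b), $(2\ell S_n/n-1)/(p_n\ell)$ converges in probability to $(J(\lambda\beta)-1)/\lambda$, read as $\beta J'(0)$ when $\lambda=0$. By (5), the critical value on this scale is $O(1/(p_n\ell^2))\to0$. The sign of $J-1$ now gives the assertion. ∎

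## 4 Practical consequence for calibration

By (5), larger sample extremes typically make $S_n$ *smaller*. A sufficiently large outlier nevertheless makes it large, as in Theorem 3.1. Under $H_0$ this second cause of rejection disappears very slowly.

**Theorem 4.1.** *Let the sample be standard logistic and use moment estimators. Fix $x>0$ and put $z=1+\sqrt{1+4x}$. The events $\{2\ell S_n/n>1+x\}$ and $\{\max_j|X_j|>\log(zn\ell)\}$ differ by an event of probability $o(1/\ell)$. In particular,*
$$
\mathbb P\Big(S_n>(1+x)\frac n{2\log n}\Big)\sim\frac{2}{(1+\sqrt{1+4x})\log n}.
$$

*Proof.* Put $y_n=\frac34\log\ell$, and call $X_j$ large if $|X_j|>\ell+y_n$. Two or more large observations occur with probability $O(\ell^{-3/2})$. Let
$$
\widetilde W_n(t)=W_n(t)-\sum_{X_j>\ell+y_n}e^{t(X_j-\ell)}.
$$
For $t\in[3/4,1]$ and $i=0,1$, the mean of $\widetilde W_n^{(i)}(t)$ lies in $[0,y_n^{i+1}]$. Its variance is at most $\int_{-\infty}^{y_n}y^{2i}e^{(2t-1)y}dy=O(\ell^{4/5})$. By (3) and Markov's inequality, $\sup_{[3/4,1]}|\widetilde W_n|\le\ell^{19/20}$ outside an event of probability $O(\ell^{-11/10})$.

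Chebyshev's inequality gives $\mathbb P(\Omega_n^c)=O(\ell^{-2})$. By Lemma 2.3 with $c=3/4$, we also have $\|\rho_n\|\le n^{-1/5}$ outside an event of probability $O(\ell^{-2})$. Discard all these exceptional events and their mirror images. Their total probability is $o(1/\ell)$.

Let $w=\max_je^{|X_j|}/(n\ell)$, so that $w\le\ell$. If there is a large positive observation, then for $0\le v\le\ell/4$,
$$
(U_n-\rho_n)(1-v/\ell)=e^{-v}-wve^{-v(1+\theta)}+O(\ell^{-1/20}ve^{-v}),
$$
where $0\le\theta=\log(w\ell)/\ell\le2(\log\ell)/\ell$. On a side with no large observation the term in $w$ is absent. Squaring and integrating gives
$$
\frac{2\ell S_n}n=1-\frac w2+\frac{w^2}4+o(1)(1+w^2),
$$
with a deterministic bound on the $o(1)$. The formula also holds if no observation is large, since then $w\le\ell^{-1/4}$. Finally, $w^2/4-w/2>x$ exactly when $w>z$, and $\ell\,\mathbb P(w>z')\to2/z'$ for every $z'>0$. Letting $z'\to z$ from both sides completes the proof. ∎

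Since $\mathbb E\,e^{-\Lambda}=1$, we have $F_\Lambda(-y)\le e^{-y}$. Letting $x\downarrow0$ in Theorem 4.1 therefore gives
$$
\liminf_{n\to\infty}\ \log n\cdot\sup_y\big|\mathbb P(\Lambda_n\le y)-F_\Lambda(y)\big|\ge1,
$$
and this error lies in the rejection tail. The bound is asymptotic, but $1/\log n$ exceeds $0.05$ for all $n<e^{20}$. Critical values should therefore be simulated, as in AES, and not taken from (2).

## 5 Conclusion and open questions

Under the null hypothesis, $S_n$ measures two boundary layers at the points where the Stein identity fails. The sample extremes perturb these layers and produce the Landau limit. A drift in the scale estimator perturbs them too, which produces the bias in Theorem 3.2. The test is consistent against every alternative and optimal against the sparse heavy-tailed mixtures of Section 3.1. Any window $b<1/2$ keeps the consistency and restores the usual Gaussian theory.

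Some questions remain. Theorem 3.2 does not locate the detection boundary when $\beta=0$, and it leaves out the case $\lambda\beta=-d_*$. We have no upper bound on the error in (2). It would also be interesting to treat windows $b_n\uparrow1$, and other families with exponential tails.

## References

Allison, J. S., Ebner, B. and Smuts, M. (2021). Logistic or not logistic? arXiv:2108.07036. Journal version: *Statistica Neerlandica* (2023), doi:10.1111/stan.12292. We refer to the arXiv version.

Arias-Castro, E. and Wang, M. (2013). Distribution-free tests for sparse heterogeneous mixtures. arXiv:1308.0346.

Balogh, F. and Krauczi, É. (2014). Weighted quantile correlation test for the logistic family. arXiv:1402.0369.

Ben Arous, G., Bogachev, L. V. and Molchanov, S. A. (2005). Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* 132, 579–612.

Bovier, A., Kurkova, I. and Löwe, M. (2002). Fluctuations of the free energy in the REM and the $p$-spin SK models. *Ann. Probab.* 30, 605–651.

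Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14, 1–16.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press.

Henze, N. and Koch, S. (2016). On a test of normality based on the empirical moment generating function. arXiv:1612.08586.

Kabluchko, Z. and Klimovsky, A. (2014). Complex random energy model: zeros and fluctuations. *Probab. Theory Related Fields* 158, 159–196. arXiv:1201.5098.

Li, X. and Fithian, W. (2020). Optimality of the max test for detecting sparse signals with Gaussian or heavier tail. arXiv:2006.12489.

McLaren, C. G. and Lockhart, R. A. (1987). On the asymptotic efficiency of certain correlation tests of fit. *Canad. J. Statist.* 15, 159–167.

Meintanis, S. G. (2004). Goodness-of-fit tests for the logistic distribution based on empirical transforms. *Sankhyā* 66, 306–326.

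Meintanis, S. G., Milošević, B. and Obradović, M. (2022). Bahadur efficiency for certain goodness-of-fit tests based on the empirical characteristic function. arXiv:2201.08604.

Resnick, S. I. (1987). *Extreme Values, Regular Variation, and Point Processes.* Springer.

Rohwer, C. M., Angeletti, F. and Touchette, H. (2015). Convergence of large deviation estimators. *Phys. Rev. E* 92, 052104. arXiv:1409.8531.

Stephens, M. A. (1979). Tests of fit for the logistic distribution based on the empirical distribution function. *Biometrika* 66, 591–595.

## Appendix A: Windows with $b\le1/2$

We prove Theorem 2.1(a) and (b). Norms and inner products are those of $L^2(-b,b)$.

### A.1 Linearisation and the case $b<1/2$

For $|t|\le1/2$, $k$ and its first two $x$-derivatives are bounded by $Ce^{|x|/2}$. Also $Y_{n,j}-X_j=-(\widehat\mu_n+(\widehat\sigma_n-1)X_j)/\widehat\sigma_n$, which is $O_{\mathbb P}(\ell/\sqrt n)$ uniformly in $j$. Taylor's formula and the law of large numbers in Hilbert space give
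$$
\sqrt n\,U_n=n^{-1/2}\sum_jk(\cdot,X_j)-\sqrt n\,\widehat\mu_ng_1-\sqrt n(\widehat\sigma_n-1)g_2+o_{\mathbb P}(1).\tag{11}
$$
For $b<1/2$ we have $\mathbb E\|k(\cdot,X)\|^2<\infty$. The Hilbert space central limit theorem then yields (a), as in the treatment of $T_{n,a}$ by AES.

### A.2 The case $b=1/2$

Put $a_n=\ell+\frac12\log\ell$, so that $\mathbb P(\max_j|X_j|>a_n)\to0$. Let $\xi_j$ be $k(\cdot,X_j)\mathbf 1\{|X_j|\le a_n\}$ minus its mean. By (1), that mean is bounded in modulus by $e^{-a_n/2}=o(n^{-1/2})$. We may therefore replace the first term in (11) by $V_n=n^{-1/2}\sum_j\xi_j$. Since $\|k(\cdot,x)\|^2\le Ce^{|x|}/(1+|x|)$,
$$
\|\xi_j\|^2\le B:=Cn/\sqrt\ell.
$$

Let $K$ denote the covariance operator of $\xi_1$ and also its kernel. For $x>0$, uniformly in $|s|,|t|\le1/2$,
$$
k(s,x)k(t,x)f(x)=(1-s)(1-t)e^{-(1-s-t)x}+O(e^{-x}),
$$
and $(1-s)(1-t)=\frac14+O(1-s-t)$. With $q(w)=(1-e^{-a_nw})/w\le1/w$, integration and symmetry give
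$$
K(s,t)=\tfrac14q(1-s-t)+\tfrac14q(1+s+t)+O(1).
$$
Both $\int_0^1q(w)\,dw$ and $\int_0^1wq(w)^2dw$ equal $\log\ell+O(1)$. In $\iint K^2$ the mixed terms are bounded, because $1/(u+v)$ is integrable on the unit square and one of $q(1-s-t)$, $q(1+s+t)$ is at most 1. By Hilbert's inequality, the kernel $1/(u+v)$ has operator norm $\pi$ on $L^2(0,\infty)$. Hence
$$
\operatorname{tr}K=\tfrac14\log\ell+O(1),\qquad H:=\operatorname{tr}K^2=\tfrac18\log\ell+O(1),\qquad\|K\|_{\rm op}\le C.
$$
It follows that $\|V_n\|=O_{\mathbb P}(\sqrt{\log\ell})$ and $\langle V_n,g_i\rangle=O_{\mathbb P}(1)$. So (11) gives
$$
2S_{n,1/2}=\frac1n\sum_j\|\xi_j\|^2+\frac2n\sum_j\Delta_j+o_{\mathbb P}(\sqrt{\log\ell}),\qquad\Delta_j=\sum_{i<j}\langle\xi_i,\xi_j\rangle.\tag{12}
$$
The first term has mean $\operatorname{tr}K$ and variance at most $B\operatorname{tr}K/n\to0$.

For the second term we follow the martingale approach of Hall (1984). The $\Delta_j$ are martingale differences with $\sum_j\mathbb E\Delta_j^2=\binom n2H$. We have
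$$
\mathbb E\langle\xi_1,\xi_2\rangle^4\le B^2H,\qquad\mathbb E\langle K\xi_1,\xi_1\rangle^2\le CBH,\qquad\mathbb E\langle K\xi_1,\xi_2\rangle^2=\operatorname{tr}K^4\le CH.
$$
Conditioning on $\xi_j$ gives
$$
\sum_j\mathbb E\Delta_j^4\le C(n^2B^2H+n^3BH)=o(n^4H^2).
$$
The sum of the conditional variances is $\sum_{i,i'<n}(n-\max(i,i'))\langle K\xi_i,\xi_{i'}\rangle$. Its variance is at most $C(n^3BH+n^4H)=o(n^4H^2)$.

After normalisation, the conditional variances thus sum to $1+o_{\mathbb P}(1)$ and the fourth moments sum to $o(1)$. The martingale central limit theorem (Hall and Heyde, 1980, Section 3.2) yields
$$
\frac{2}{n\sqrt{2H}}\sum_j\Delta_j\xrightarrow{\mathcal D}\mathrm N(0,1).
$$
Inserting the values of $\operatorname{tr}K$ and $H$ in (12) proves (b). ∎

## Appendix B: The function $J$

Expanding the exponential gives
$$
\varphi_{-d}(v)=e^{-v}-\sum_{i\ge1}\frac{d^i}{i!}\,v\int_0^1y^ie^{-vy}dy.
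$$
The series converges absolutely in $L^2(0,\infty)$ for every $d$, since $v\int_0^1y^ie^{-vy}dy\le\min(1,1/v)$. Squaring and integrating, we find
$$
J(-d)=1+2\sum_{j\ge1}c_j\frac{d^j}{j!},\qquad c_1=-2\int_0^1\frac{y\,dy}{(1+y)^2}=1-2\log2<0,
$$
and, for $j\ge2$,
$$
c_j=2\int_0^1\!\!\int_0^1\frac{(y+z)^j-y^j-z^j}{(y+z)^3}\,dy\,dz-2\int_0^1\frac{y^j\,dy}{(1+y)^2}.
$$
In the double integral use symmetry and substitute $z=\rho y$ on $z\le y$. Integrating the derivative of $\rho^{j+1}/(1+\rho)^2$ shows that
$$
(j-1)\int_0^1\frac{\rho^j\,d\rho}{(1+\rho)^2}+2\int_0^1\frac{\rho^j\,d\rho}{(1+\rho)^3}=\frac14.
$$
Together with $\int_0^1(1+\rho)^{-3}d\rho=3/8$, this gives
$$
c_j=\frac4{j-1}\Big(\int_0^1(1+\rho)^{j-3}d\rho-\frac12\Big)>0,\qquad j\ge2.
$$
Hence $J'(0)=4\log2-2$, and $(J(-d)-1)/d$ increases strictly on $(0,\infty)$ from $2c_1<0$ to $+\infty$. Its unique zero is $d_*$, and summing the series gives $0.70<d_*<0.72$. Finally, for $d>0$ we have $\varphi_d>\varphi_0>0$ on $(0,\infty)$, so $J(d)>1$. ∎
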